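# The Exact Price of an Unknown Covariance in Distributed Sparse Regression with Sublinear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voting lets a fusion center find the relevant variables of a sparse linear model while each machine sends far fewer bits than the dimension $d$. The guarantees of Fonseca and Nadler for this task need a stronger signal than those for sparse normal means. They contain an additive term that comes from the bias of the debiased lasso. We show that no one-round protocol can remove this term, and we compute its optimal value. For $n=d^{o(1)}$ samples per machine and sparsity of order $\sqrt{n/\ln d}$, we find the exact tradeoff between signal strength, number of machines and message length for producing a small superset of the support. The lower bound holds even for covariances that converge to a multiple of the identity. It is attained, for all well-conditioned covariances, by a scheme that votes on small star-shaped groups of variables.

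**Keywords:** communication lower bounds, debiasing, signal cancellation, variable screening.

## 1. Introduction

When data are spread over many machines with narrow links to a fusion center, variables must be selected from very short messages. We study this problem for the model

$$y=x^\top\theta^*+w,\qquad x\sim N(0,\Sigma),\quad w\sim N(0,\sigma^2).\tag{1}$$

The vector $\theta^*\in\mathbb R^d$ has a support $\mathcal S$ of size at most $K$. The matrix $\Sigma$ is unknown, with eigenvalues in $[C_{\min},C_{\max}]$. Each of $M$ machines holds $n$ independent samples and sends $B$ bits. The nonzero coefficients have magnitude at least $\theta_{\min}$, and we write

$$\lambda=\sqrt{\frac{2\ln d}{n}},\qquad \theta_{\min}=\sigma\lambda\sqrt{\frac r{C_{\min}}},\qquad \kappa=\lim_{d\to\infty}K\lambda .\tag{2}$$

We take the signal-to-noise ratio (SNR) $r$ in $(0,1)$, where one machine cannot recover $\mathcal S$ alone.

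Let $M\approx d^\beta$ and $B\approx d^{1-\alpha}$ with $\beta<\alpha$, so that the total communication is sublinear. For sparse normal means, voting succeeds once $\sqrt r>\sqrt\alpha-\sqrt\beta$ (Amiraz, Krauthgamer and Nadler, 2022). For model (1), Fonseca and Nadler (2023) vote on debiased lasso estimates and then refit on the selected variables. In our normalization, their guarantee reads

$$\sqrt{r/2}>\sqrt\alpha-\sqrt\beta+\epsilon .\tag{3}$$

If the rows of $\Sigma^{-1}$ have about $K$ nonzero entries, then $\epsilon$ is an unspecified multiple of $\kappa$. Its value matters, since a constant change in $\sqrt r$ changes the required communication by a power of $d$.

We determine how far (3) can be improved. Any scheme that selects and then refits must output, after its first round, a small set containing $\mathcal S$. We call this task *screening*. In Section 3 we define an explicit exponent $\alpha^*(r,\beta,\kappa)$, and we prove that one-round screening is possible exactly when $\alpha\le\alpha^*$. On the range of parameters given in Corollary 2, the boundary is

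$$\sqrt r=\sqrt\alpha-\sqrt\beta+\kappa\Big[\tfrac12-\sqrt\beta\big(\sqrt{1+\alpha}-\sqrt\alpha\big)\Big].\tag{4}$$

Thus the bias term is intrinsic, and its optimal coefficient decreases as the number of machines grows.

Section 4 describes a scheme that attains the boundary with no sparsity assumption on $\Sigma^{-1}$. Section 5 states the results, and Section 6 discusses their limitations. All proofs are in the Appendix.

**Notations.** We write $[d]=\{1,\dots,d\}$, $z_+=\max\{z,0\}$, and $I(\cdot)$ for an indicator. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The vector $v_V$ agrees with $v$ on $V$ and vanishes elsewhere, and $\Sigma_{V,V}$ is a principal submatrix. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Limits are taken as $d\to\infty$, uniformly over the models considered. The letter $C$ denotes constants independent of $d$.

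## 2. Review of previous works

Lee et al. (2017) and Battey et al. (2018) average debiased lasso estimates, and Li et al. (2020) aggregate marginal screening statistics. These methods send order $d$ numbers per machine. Sublinear schemes were analyzed by Barghi, Najafi and Motahari (2021), Amiraz et al. (2022, 2024) and Fonseca and Nadler (2023). Their guarantees are sufficient conditions. Amiraz et al. (2022, 2024) ask for the optimal relation between SNR and communication; see also Acharya et al. (2019, Appendix B.3).

Shamir (2014) and Braverman et al. (2016) proved communication lower bounds for sparse problems with much weaker signals. We borrow their use of the superadditivity of information over independent coordinates. Its combination with Hellinger distance goes back to Bar-Yossef et al. (2004). Their bounds do not reflect uncertainty about $\Sigma$.

On a single machine, Cai and Guo (2017) showed that an unknown $\Sigma$ adds a term of order $K\ln d/n$ to the length of a confidence interval. Related bounds appear in Ren et al. (2015), Javanmard and Montanari (2018) and Xie and Huang (2026). Our hard instance is of the type used by Cai and Guo. These works determine rates, whereas we need exact constants. We must also control events of probability $d^{-\beta}$, since one of the machines will observe them. For this we truncate a likelihood ratio, as in sparse mixture detection (Ingster, 1997).

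Our scheme uses three earlier ideas. Screening small connected sets of a correlation graph is due to Jin, Zhang and Zhang (2014). Choosing a debiasing matrix through constraints on the sample covariance follows Javanmard and Montanari (2014). Examining how other covariates relate both to the response and to a target variable is the principle of double selection (Belloni, Chernozhukov and Hansen, 2014).

## 3. Background on signal cancellation

A relevant variable may be only weakly correlated with $y$ because other variables cancel its effect (Wasserman and Roeder, 2009). Fix a *hub* $i\in[d]$ and $K-1$ other indices, called *leaves*. For $\mu,a,b\ge0$ and independent standard Gaussians $y,g_1,\dots,g_d$, let

$$x_i=g_i+\lambda\mu y,\qquad x_j=g_j+\lambda(ay-bx_i)\ \text{ for leaves } j,\qquad x_j=g_j\ \text{ otherwise}.\tag{5}$$

Put $\omega=1+\lambda^2\mu^2+(K-1)\lambda^2a^2=1+o(1)$. Completing the square in $y$ in the joint density shows that (1) holds with noise variance $1/\omega$ and

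$$\theta_i^*=\frac{\lambda}{\omega}\big(\mu+(K-1)\lambda ab\big),\qquad \theta_j^*=\frac{\lambda a}{\omega}\ \text{ for leaves } j.\tag{6}$$

All other coefficients vanish. In units of $\lambda$, the hub has coefficient about $\mu+\kappa ab$, but its covariance with $y$ is only $\mu$.

A machine may still notice the hub through its leaves. Define a *template* to be a tuple $\tau=(k,t,p,q)$ with an integer $k\ge0$, $t\ge0$ and $p,q\in[0,1]$. It describes a pattern of sample covariances, in units of $\lambda$. The hub has covariance at least $t$ with $y$, and each of $k$ leaves has covariances at least $p$ with $y$ and $q$ with the hub. The *evidence* and *cost* of a template are

$$\operatorname{ev}(\tau)=t^2+k(p^2+q^2-1),\qquad c(\tau;\mu,a,b)=(t-\mu)_+^2+k(p-a)_+^2+k(q-b)_+^2 .$$

Informally, an irrelevant index shows this pattern with probability about $d^{-\operatorname{ev}}$, and the true hub with probability about $d^{-c}$. This motivates the following definitions. For $a^2+b^2<1$, let

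$$A_\beta(\mu,a,b)=\max\{\operatorname{ev}(\tau):c(\tau;\mu,a,b)\le\beta\},$$

and let

$$\alpha^*(r,\beta,\kappa)=\inf\Big\{A_\beta\big((\sqrt r-\kappa ab)_+,a,b\big):\ a\ge\sqrt r,\ b\ge0,\ a^2+b^2<1\Big\}.\tag{7}$$

## 4. Distributed screening by voting on stars

We rescale so that $\sigma=C_{\min}=1$. In this section each machine has a main sample of size $n$ and an independent pilot sample $(\mathbf X,Y)$ of size $n_0\asymp n$. The proof of Theorem 2 shows that setting aside the pilot sample does not affect the exponents.

The scheme uses constants $C_1,C_2,g$ and $\eta>0$, a finite set $\mathcal T$ of templates, and

$$L=\big\lceil\sqrt{\ln d/\ln n}\,\big\rceil,\qquad s_0=K(1+C_{\max}^2n^2)^{(L+1)g}.$$

The pilot stage removes large coefficients and large clusters of correlated relevant variables.

**Algorithm 1** (pilot stage at one machine).

1. Let $\hat\Sigma=\mathbf X^\top\mathbf X/n_0$. Using $\mathbf X$ only, choose a symmetric $\tilde\Sigma$ with eigenvalues in $[1,C_{\max}]$ and inverse $\tilde\Omega$ such that, for all $|V|\le4K$,
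$$\max\big\{\|(\hat\Sigma-\tilde\Sigma)_{V,V}\|,\ \|(\tilde\Omega\hat\Sigma-\mathbf I)_{V,V}\|,\ \|(\tilde\Omega\hat\Sigma\tilde\Omega-\tilde\Omega)_{V,V}\|\big\}\le C_1\lambda\sqrt{|V|}.\tag{8}$$
If there is no such matrix, the machine casts no votes.
2. Form two graphs on $[d]$. Join $i\neq j$ in $G$ if $|\tilde\Sigma_{ij}|\ge1/n$, and in $G'$ if $|\tilde\Sigma_{ij}|\ge4C_1\lambda$.
3. Let $\tilde\theta$ minimize $\|Y-\mathbf X\theta\|$ over $K$-sparse vectors. Set $\hat\theta=\tilde\theta+\tilde\Omega\mathbf X^\top(Y-\mathbf X\tilde\theta)/n_0$.
4. Let $T_0$ be the union of the $G$-connected sets $V$ with $|V|\le g$ and $\|\hat\theta_V\|>C_2\lambda$. Let $T_l$ be the set of indices within $G$-distance $lg$ of $T_0$.
5. Draw $l$ uniformly from $\{0,\dots,L-1\}$. Let $\bar\theta$ keep the $K$ entries of $\hat\theta_{T_l}$ of largest magnitude.

Next, consider each $G'$-connected set $V$ of size at most $g$ whose $G$-distance from $T_l$ is at least two. Take a $1/n$-net, with $n^{O(1)}$ points, of the vectors $v$ supported in $V$ that satisfy $v^\top\tilde\Sigma v=1$. We call these points *atoms* with *base* $V$. A *star* is a tuple $(v_0,\dots,v_k)$ of atoms whose bases are disjoint and have no edges of $G'$ between them.

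With $y'=y-x^\top\bar\theta$ and sums over the main sample, let

$$\hat\xi(v)=\frac1{\lambda n}\sum(v^\top x)\,y',\qquad \hat\xi(v,v')=\frac1{\lambda n}\sum(v^\top x)(v'^\top x).$$

The star *matches* the template $(k,t,p,q)$ if

$$|\hat\xi(v_0)|\ge t,\qquad |\hat\xi(v_c)|\ge p\ \text{ and }\ |\hat\xi(v_0,v_c)|\ge q\quad\text{for all }c\in[k].\tag{9}$$

**Algorithm 2** (voting on stars).

*At each machine:*

1. Run Algorithm 1, and send $T_L$ if $|T_L|\le s_0$.
2. For each star that matches a template in $\mathcal T$, add the base of $v_0$ to a list. Send the list if it has at most $d^{1-\alpha+\eta/2}$ distinct indices.

*At the fusion center:*

3. Return the set $\hat{\mathcal S}$ of indices that appear in at least $M/4$ of the sets $T_L$, or in more than $\ln d$ lists.

**Remark 4.1.** Suppose that $\mathcal S\subseteq\hat{\mathcal S}$ and $|\hat{\mathcal S}|=d^{o(1)}$. The center can then compute the pooled least squares fit on $\hat{\mathcal S}$ from $d^\eta$ fresh machines, each sending $d^{o(1)}$ numbers (Fonseca and Nadler, 2023, Remark 4.2). Its error is $O_P(\sqrt{|\hat{\mathcal S}|/(nd^\eta)})=o_P(\theta_{\min})$. Thresholding this fit recovers $\mathcal S$ exactly.

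## 5. Theoretical results

Fix $r\in(0,1)$, $\sigma>0$ and $0<C_{\min}<C_{\max}$. We make two assumptions.

**Assumption 1.** The pair $(\Sigma,\theta^*)$ lies in the class $\mathcal P$ of pairs for which $\Sigma$ has eigenvalues in $[C_{\min},C_{\max}]$, $|\mathcal S|\le K$, and $|\theta_i^*|\ge\theta_{\min}$ for all $i\in\mathcal S$.

**Assumption 2.** As $d\to\infty$, we have $\lambda\to0$, $\ln n=o(\ln d)$ and $K\lambda\to\kappa\in[0,\infty)$.

In a *one-round protocol*, each machine sends $B$ bits that are an arbitrary function of its own data and of shared randomness. The center has no samples, and computes $\hat{\mathcal S}$ from the messages and the shared randomness. The protocol may depend on all parameters of $\mathcal P$.

Our first result is the lower bound. It applies in particular to exact support recovery.

**Theorem 1.** *Let $\beta\ge0$ and $\alpha^*(r,\beta,\kappa)<\alpha\le1$. There is $\eta>0$ such that, for all one-round protocols with $M\le d^{\beta+\eta}$ and $B\le d^{1-\alpha+\eta}$, and all $s=o(d)$,*

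$$\inf_{\mathcal P}\Pr\big(\mathcal S\subseteq\hat{\mathcal S},\ |\hat{\mathcal S}|\le s\big)\to0 .$$

*This remains true for a subclass in which $\|\Sigma-c\mathbf I\|\to0$ for a constant $c$, and every row of $\Sigma^{-1}$ has at most $K$ nonzero entries.*

Our second result shows that the bound is attained over the whole class.

**Theorem 2.** *Let $0\le\beta<\alpha\le\min\{1,\alpha^*(r,\beta,\kappa)\}$ and $0<\eta<\alpha-\beta$. With suitable tuning, Algorithm 2 uses $M=\lfloor d^{\beta+\eta}\rfloor$ machines, $n$ samples per machine in total, and $B\le d^{1-\alpha+\eta}$ bits. For some $s=d^{o(1)}$, it satisfies*

$$\inf_{\mathcal P}\Pr\big(\mathcal S\subseteq\hat{\mathcal S},\ |\hat{\mathcal S}|\le s\big)\to1 .\tag{10}$$

### 5.1. Communication cost

Let $0\le\beta<\alpha\le1$. Call $(\alpha,\beta)$ *achievable* if, for every $\eta>0$, some one-round protocol with $M\le d^{\beta+\eta}$ and $B\le d^{1-\alpha+\eta}$ satisfies (10) with $s=d^{o(1)}$. By the two theorems,

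$$(\alpha,\beta)\text{ is achievable}\iff\alpha\le\alpha^*(r,\beta,\kappa).$$

The next corollary shows that the additive term always has order $\kappa$.

**Corollary 1.** *The pair $(\alpha,\beta)$ is achievable if $\sqrt r\ge\sqrt\alpha-\sqrt\beta+\kappa/2$. It is not achievable if*

$$\sqrt r<\sqrt\alpha-\sqrt\beta+\tfrac\kappa2\sqrt r\,(1-\sqrt r)^2 .$$

In particular, once $\kappa\ge2/(1-\sqrt r)^2$, no pair with $\beta<\alpha$ is achievable, and the total communication must be $d^{1-o(1)}$ or more. So every $r<1$ has a finite value of $\kappa$ beyond which one round gives no polynomial saving.

In the following cases the boundary has a closed form.

**Corollary 2.** *The pair $(\alpha,\beta)$ is achievable if and only if $\sqrt r\ge\sqrt\alpha-\sqrt\beta+\kappa h$, in each of these cases:*

*(a) $\beta=0$, with $h=1/2$ for $r\le1/2$ and $h=\sqrt{r(1-r)}$ for $r\ge1/2$;*

*(b) $h=\frac12-\sqrt\beta(\sqrt{1+\alpha}-\sqrt\alpha)$, provided that $h\ge\max\{r,\sqrt\alpha/(1+\alpha)\}$.*

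For $\beta=0$ and $r\le1/2$, the critical signal strength is therefore asymptotic to

$$\frac{\sigma}{\sqrt{C_{\min}}}\left(\sqrt{\frac{2\alpha\ln d}{n}}+\frac{K\ln d}{n}\right).$$

The term $K\ln d/n$ of Cai and Guo enters with constant exactly one. As an example of (b), for $\alpha=0.09$ and $\beta=0.04$ the boundary is $\sqrt r\approx0.1+0.351\kappa$, as long as $r\le0.35$.

**Remark 5.1.** The loss is caused by not knowing $\Sigma$. If $\Sigma$ is known, then $\sqrt r\ge\sqrt\alpha-\sqrt\beta$ suffices for every finite $\kappa$. This is shown after the proof of Lemma 7.

### 5.2. Comparison to the results of Fonseca and Nadler (2023)

The SNR parameter of Fonseca and Nadler is half of ours, and (3) is the limiting form of their Theorems 1 and 2 with voting threshold $\ln d$. When $\kappa$ is a small constant, our hard instances satisfy their assumptions on the design and the sample size (Remark B.1). Hence the part of their $\epsilon$ that is proportional to $\kappa$ cannot be removed by a sharper analysis, by another local estimator, or by sending signs or values.

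For screening, Theorem 2 replaces $\sqrt{r/2}$ by $\sqrt r$ and replaces $\epsilon$ by its optimal value. It also drops their conditions on the sparsity of $\Sigma^{-1}$ and on the inverses of submatrices of $\Sigma$. On the other hand, their scheme runs in polynomial time, does not need to know $K$, and outputs $\mathcal S$ exactly in the first round. Ours has none of these three properties.

## 6. Summary and Discussion

We found the exact one-round screening boundary in the regime $n\asymp K^2\ln d$, where an unknown covariance changes the communication exponent. The least favorable model has a single hub whose signal is cancelled by many weakly correlated leaves. The optimal scheme exploits the few machines on which some of these leaves happen to be visible.

Three questions remain open. First, we assume $n=d^{o(1)}$, and we expect the exponent to change when $n$ and $K$ are powers of $d$. Second, Algorithm 1 searches over sparse sets, and we do not know whether $\alpha^*$ is attainable in polynomial time. Third, exact recovery with no refitting round also requires discarding false positives. Theorem 1 applies to that task, but we have not shown that it is tight there.

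## Appendix A. Auxiliary Lemmas

### A.1. Properties of the critical exponent

**Lemma 1.** *Let $\beta,\mu,a,b\ge0$ with $a^2+b^2<1$.*

*(a) The maximum defining $A_\beta(\mu,a,b)$ is attained. It is symmetric in $a,b$ and continuous in $(\beta,\mu,a,b)$, and*

$$(\mu+\sqrt\beta)^2\le A_\beta(\mu,a,b)\le\max_{k\in\{0,1,\dots\}}\Big[\big(\sqrt\beta+\sqrt{\mu^2+k(a^2+b^2)}\big)^2-k\Big].\tag{11}$$

*(b) If $b\le(1-a)^2/2$, then $A_\beta(\mu,a,b)=(\mu+\sqrt\beta)^2$.*

*(c) Suppose that $a\ge b$ and $A_\beta(\mu,a,b)<1$. For finitely many reals $t,u_j,v_j$, let*

$$F=t^2+\sum_j\big(\min\{u_j^2,1\}+v_j^2-1\big),\qquad c=(t-\mu)^2+\sum_j\big[(u_j-a)^2+(v_j-b)^2\big].$$

*If $c\le\beta$, then $F-c\le A_\beta(\mu,a,b)-\beta$.*

**Lemma 2.** *Let $\alpha\le\min\{1,\alpha^*(r,\beta,\kappa)\}$, $\beta'>\beta$ and $C_3\ge1$. There are $\delta>0$ and a finite set $\mathcal T$ of templates with evidence at least $\alpha$, containing $\tau_0=(0,\sqrt r+\sqrt\beta,0,0)$, such that*

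$$\min_{\tau\in\mathcal T}c\big(\tau;(\sqrt r-\kappa ab)_+-\delta,\ a-\delta,\ b-\delta\big)\le\beta'\quad\text{for all }(a,b)\in[\sqrt r,C_3]\times[0,C_3].$$

*Moreover, $\alpha^*(r',\beta',\kappa')\ge\alpha$ for all $(r',\kappa')$ close enough to $(r,\kappa)$.*

### A.2. Two standard bounds

**Lemma 3.** *Let $(\zeta_e,\zeta'_e)$ be a fixed number of pairs of centered, jointly Gaussian variables with bounded variances, whose law may depend on $d$. Suppose that the covariance matrix of the products $\zeta_e\zeta_e'$ tends to the identity. For $n$ independent copies, let $D_e=(\lambda n)^{-1}\sum(\zeta_e\zeta'_e-\mathbb E\zeta_e\zeta_e')$. Then, for bounded $z_e=z_e(d)\ge0$ and any choice of signs,*

$$\Pr(\pm D_e\ge z_e\text{ for all }e)=d^{-\sum_ez_e^2+o(1)}.$$

The lemma holds for every sequence of laws. Its conclusion is therefore uniform whenever its hypothesis is.

**Lemma 4.** *Let $\Pi$ be a $B$-bit function of independent variables $U_i$. Let $f_i(u)$ be the squared Hellinger distance between the law of $\Pi$ and its law given $U_i=u$. Then $\sum_i\mathbb Ef_i(U_i)\le B$.*

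### A.3. A change of measure for the hard instance

Fix disjoint sets $J_0,\dots,J_{K-1}\subseteq[d]$, with $|J_0|=\lfloor d/2\rfloor$ and $|J_l|=N=\lfloor d/(2K)\rfloor$ for $l\ge1$. Draw the hub $i$ uniformly from $J_0$ and the leaves $\mathbf j=(j_1,\dots,j_{K-1})$ uniformly from $J_1\times\dots\times J_{K-1}$. Then draw $n$ samples from (5).

Let $U\in\mathbb R^n$ be the hub column. Let $Z$ consist of the response vector $Y$ and all columns $X_j$ with $j\notin J_0$. The law of $(Z,U)$ does not depend on $i$.

**Lemma 5.** *Suppose that $a>0$, $0\le b\le a$, $a^2+b^2<1$, $0<\beta_1<\beta_2$ and $A_{\beta_2}(\mu,a,b)<1$. Let $f(z,u)\in[0,1]$ satisfy $\mathbb E_{u\sim N(0,\mathbf I_n)}f(z,u)\le\varepsilon$ for every $z$. Then*

$$\mathbb Ef(Z,U)\le d^{-\beta_1+o(1)}+\varepsilon\,d^{A_{\beta_2}(\mu,a,b)-\beta_2+o(1)}.$$

### A.4. Properties of the voting scheme

Here we use the setting of Section 4 and assume that $K\to\infty$. By Assumption 2, $L\to\infty$, $s_0=d^{o(1)}$, $\lambda\sqrt K\to0$ and $K/n=o(\lambda)$.

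**Lemma 6.** *The constants $C_1,C_2,g$ can be chosen so that, with probability at least $1-d^{-3}$, step 1 of Algorithm 1 succeeds and the following hold.*

*(a) $\|(\tilde\Sigma-\Sigma)_{V,V}\|\le2C_1\lambda\sqrt{|V|}$ for all $|V|\le4K$.*

*(b) $|T_L|\le s_0$. Each component $V$ of the subgraph of $G$ induced on $\mathcal S$ either lies in $T_0$, or satisfies $|V|<g$ and $\|\theta_V^*\|\le2C_2\lambda$.*

*(c) For every $l$, the vector $\Delta=\theta^*_{T_l}-\bar\theta$ satisfies $\|\Delta\|=o(\lambda\sqrt K)$.*

We call this the *pilot event*. In the next two lemmas we fix a pilot sample in this event, and probabilities refer to the main sample. The set $\mathcal T$ is given by Lemma 2, with a large $C_3$ that depends only on $C_1,C_2,g$ and $C_{\max}$.

For a star and a template, index the $2k+1$ statistics in (9) by $e$. Define the *shortfall* of each by $z_e=(\text{its threshold}-|\text{its mean}|)_+$.

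**Lemma 7.** *There is a value of $l$ with the following property. For every $i\in\mathcal S\setminus T_L$, there are a template in $\mathcal T$ and a star with all bases inside $\mathcal S$, such that $i$ lies in the base of $v_0$ and $\sum_ez_e^2\le\beta'$.*

For such a star, let $\mathcal E_i$ be the event that every statistic $e$ deviates from its mean by at least $z_e$, in the direction of the sign of that mean (positive if the mean is zero). On $\mathcal E_i$ the star matches its template.

**Lemma 8.** *There is a set $\mathcal F$ of size $n^{O(1)}$, depending only on $(\Sigma,\theta^*)$, such that for every $l$ and every $j\notin\mathcal F$,*

$$\Pr(j\text{ is listed})\le d^{-\alpha+o(1)}.$$

*For $l$ and $i$ as in Lemma 7, we have $\Pr(\mathcal E_i)\ge d^{-\beta'-o(1)}$, and the displayed bound also holds conditionally on $\mathcal E_i$.*

## Appendix B. Proofs of Theoretical Results

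**Proof of Theorem 1.** Choose a point in (7) whose value is below $\alpha$. Exchanging $a$ and $b$ if necessary, we may assume $a\ge b$. By continuity, we may then increase $\mu$, $a$ and $\beta$ slightly. This gives $\beta<\beta_1<\beta_2$ and

$$a>\sqrt r,\qquad\mu+\kappa ab>\sqrt r,\qquad a^2+b^2<1,\qquad A:=A_{\beta_2}(\mu,a,b)<\alpha .$$

Fix $0<\eta<\min\{\beta_1-\beta,\alpha-A\}$. Let $P_{i,\mathbf j}$ be the law of one machine's data in Section A.3, given the hub and the leaves.

In model (5), $\|\Sigma-\mathbf I\|=O(\lambda\sqrt K)\to0$, and $\Sigma^{-1}$ equals the identity outside $\mathcal S\times\mathcal S$. Multiply $x$ by $\sqrt c$, with $c$ slightly above $C_{\min}$, and multiply $y$ by $\sigma\sqrt\omega$. By (6), the resulting model lies in $\mathcal P$ for large $d$. This rescaling does not depend on $(i,\mathbf j)$, so we may work with (5) directly. We may also fix the shared randomness.

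Let $Q_{\mathbf j}$ be obtained from $P_{i,\mathbf j}$ by replacing column $i$ with an independent standard Gaussian vector. This law does not depend on $i$.

Fix a machine and a value $Z=z$. Apply Lemma 4 to its message, viewed as a function of independent standard Gaussian columns indexed by $J_0$. This gives functions $f_i(z,u)\in[0,1]$ that do not depend on $\mathbf j$. Their average $f$ over $i\in J_0$ satisfies the hypothesis of Lemma 5 with $\varepsilon=B/|J_0|$.

Let $H^2_{i,\mathbf j}$ be the squared Hellinger distance between the laws of this message under $P_{i,\mathbf j}$ and $Q_{\mathbf j}$. Under $P_{i,\mathbf j}$, the columns in $J_0\setminus\{i\}$ are standard Gaussian and independent of $(Z,U)$. Joint convexity of $H^2$ therefore gives $H_{i,\mathbf j}^2\le\mathbb E[f_i(Z,U)\mid\mathbf j]$. Averaging and applying Lemma 5,

$$\mathbb E_{i,\mathbf j}H_{i,\mathbf j}^2\le d^{-\beta_1+o(1)}+d^{A-\alpha+\eta-\beta_2+o(1)}\le d^{-\beta_1+o(1)}.$$

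Given $(i,\mathbf j)$ the machines are independent, and $H^2$ is subadditive over products. So the average squared distance between the two laws of all $M$ messages is at most $Md^{-\beta_1+o(1)}\to0$. The average total variation distance tends to zero as well.

Under $Q_{\mathbf j}$ the output is independent of $i$. Hence the event $\{i\in\hat{\mathcal S},\,|\hat{\mathcal S}|\le s\}$ has average probability at most $s/|J_0|\to0$. Its average probability under $P_{i,\mathbf j}$ then tends to zero too. ∎

**Remark B.1.** Write $\Sigma=\mathbf I+E$ in model (5). The entries of $E$ between the hub and a leaf are $O(\lambda)$, and its other entries in $\mathcal S\times\mathcal S$ are $O(\lambda^2)$. The entrywise absolute value $|E|$ thus has row sums $O(1)$, and $|E|^2$ has row sums $O(\lambda)$. By the Neumann series, every $(\Sigma_{V,V})^{-1}$ has bounded absolute row sums. This is Assumption 5 of Fonseca and Nadler. Their Assumptions 1–3 hold with $c<1$ and row sparsity $K-1$, since their setting has $C_{\min}<1$. Their condition $n\gtrsim K^2\ln d$ holds when $\kappa$ is small.

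**Proof of Theorem 2.** Replacing $K$ by $\max\{K,\lceil\lambda^{-1/2}\rceil\}$ enlarges $\mathcal P$ and preserves $\kappa$. So we may assume $K\to\infty$.

Set aside a small fixed fraction $\gamma$ of each machine's data as the pilot sample. Relative to the main sample, the parameters become $r'=(1-\gamma)r$ and $\kappa'=\kappa/\sqrt{1-\gamma}$. By Lemma 2, $\alpha^*(r',\beta+\eta/4,\kappa')\ge\alpha$ if $\gamma$ is small. We apply Lemma 2 again, and Lemmas 6–8, with the parameters $(r',\beta+\eta/4,\kappa')$ and $\beta'=\beta+\eta/2$.

A message contains at most $s_0+d^{1-\alpha+\eta/2}$ indices, so it fits in $d^{1-\alpha+\eta}$ bits.

We first bound $|\hat{\mathcal S}|$. At most $4s_0$ indices appear in $M/4$ of the transmitted sets $T_L$. An index $j\notin\mathcal F$ appears in a given machine's list with probability at most $d^{-\alpha+o(1)}+d^{-3}$. Since $\beta+\eta<\alpha$, its expected number of appearances is at most $d^{-c}$ for some $c>0$. It therefore appears more than $\ln d$ times with probability at most $d^{-c\ln d}$. By a union bound, $|\hat{\mathcal S}|\le4s_0+|\mathcal F|=d^{o(1)}$ with probability tending to one.

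Now fix $i\in\mathcal S$. Suppose first that, with probability at least $1/3$, the pilot event holds and $i\in T_L$. By Chernoff's bound, $i\in\hat{\mathcal S}$ except with probability $e^{-\Omega(M)}$.

Otherwise, with probability at least $1/3$, the pilot event holds and $i\notin T_L$. With further probability at least $L^{-1}d^{-\beta'-o(1)}$, the machine draws the value $l$ of Lemma 7 and $\mathcal E_i$ occurs, so $i$ is listed. Conditionally on all of this, Lemma 8 bounds the expected length of the list by $|\mathcal F|+d^{1-\alpha+o(1)}$. By Markov's inequality, the list is sent with conditional probability at least $1/2$.

The expected number of transmitted lists containing $i$ is thus at least $d^{\eta/2-o(1)}$. By Chernoff's bound, $i\in\hat{\mathcal S}$ except with probability $\exp(-d^{\eta/3})$. A union bound over $\mathcal S$ completes the proof. ∎

**Proof of Corollary 1.** Every point in (7) has $ab<1/2$, so the first claim follows from the left inequality in (11). For the second, take $a=\sqrt r$ and $b=(1-\sqrt r)^2/2$, and apply Lemma 1(b). ∎

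**Proof of Corollary 2.** (a) By (11), $A_0(\mu,a,b)=\mu^2$. The supremum of $ab$ over the set in (7) is the stated $h$.

(b) Let $\mu_0=\sqrt\alpha-\sqrt\beta$. Direct expansion gives

$$\mu_0^2+2h=(\sqrt{1+\alpha}-\sqrt\beta)^2.\tag{12}$$

Hence the concave function $\phi(k)=(\sqrt\beta+\sqrt{\mu_0^2+2kh})^2-k$ satisfies $\phi(0)=\phi(1)=\alpha$. It follows that $\phi(k)\le\alpha$ for all integers $k\ge0$.

Suppose that $\sqrt r<\mu_0+\kappa h$. Take $a=\sqrt h\ge\sqrt r$ and $b$ slightly below $\sqrt h$. Then $a^2+b^2<2h\le1$ and $(\sqrt r-\kappa ab)_+<\mu_0$. The right inequality in (11) gives $\alpha^*<\alpha$.

Conversely, suppose that $\sqrt r\ge\mu_0+\kappa h$. Take any $(a,b)$ in (7), and let $\mu=(\sqrt r-\kappa ab)_+$. If $ab\le h$, then $\mu\ge\mu_0$ and $A_\beta\ge\alpha$ by (11). So let $ab>h$.

The inequality of arithmetic and geometric means gives $\kappa\mu_0\le r/(4h)\le1/4$. Also, $\mu^2\ge\mu_0^2-2\kappa\mu_0(ab-h)$. Therefore

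$$\varrho^2:=\mu^2+a^2+b^2\ge\mu^2+2ab\ge\mu_0^2+2h.$$

Let $(t,p,q)=(\mu,a,b)\sqrt{1+\alpha}/\varrho$. Since $ab/(a^2+b^2)>h\ge\sqrt\alpha/(1+\alpha)$, we have $b^2\ge\alpha a^2$ and $a^2\ge\alpha b^2$. Thus $p,q\le1$. The template $(1,t,p,q)$ has evidence $\alpha$, and by (12) its cost is $(\sqrt{1+\alpha}-\varrho)_+^2\le\beta$. ∎

## Appendix C. Proofs of Auxiliary Lemmas

### C.1. The critical exponent

**Proof of Lemma 1.** (a) Symmetry is immediate. The left inequality in (11) uses $k=0$. The right one is the triangle inequality for the vector $(t,\sqrt k\,p,\sqrt k\,q)$. The bracket in (11) tends to $-\infty$ with $k$, locally uniformly, so locally only finitely many $k$ matter. For fixed $k$, the maximal evidence is the maximum of

$$(\mu+z_0)^2+k\big(\min\{a+z_1,1\}^2+\min\{b+z_2,1\}^2-1\big)$$

over $z_0,z_1,z_2\ge0$ with $z_0^2+k(z_1^2+z_2^2)\le\beta$. This is attained and continuous in the parameters.

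(b) We may assume $t\ge\mu$, $p\ge a$ and $q\ge b$. Then

$$\operatorname{ev}-c=\mu^2+2\mu(t-\mu)+k(2ap+2bq-a^2-b^2-1).$$

The last bracket is at most $2b-(1-a)^2\le0$. So $\operatorname{ev}\le\beta+\mu^2+2\mu\sqrt\beta$.

(c) Without decreasing $F$ or increasing $c$, we may assume $t\ge\mu$, $a\le u_j\le1$ and $v_j\ge b$. Suppose that some $v_j>1$. Since $a\ge b$, rotating $(u_j,v_j)$ about the origin toward the diagonal does not increase its distance to $(a,b)$.

If $u_j^2+v_j^2\ge2$, then rotating to the diagonal and shrinking to $(1,1)$ shows that $(1-a)^2+(1-b)^2\le\beta$. The template $(1,0,1,1)$ would then give $A_\beta\ge1$, a contradiction. So we can rotate until $v_j=1$ while keeping $u_j\le1$, and this preserves $F$.

Now all $u_j,v_j\le1$, and

$$F-c=\mu^2+2\mu(t-\mu)+\sum_j(2au_j+2bv_j-a^2-b^2-1).$$

Replacing every $(u_j,v_j)$ by their average preserves $F-c$ and does not increase $c$. Raising $t$ until $c=\beta$ does not decrease $F-c$. The result is a template of cost $\beta$, whose evidence is at most $A_\beta$. ∎

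**Proof of Lemma 2.** We claim that every $(a,b)$ in the rectangle, with $\mu=(\sqrt r-\kappa ab)_+$, has a template of evidence at least $\alpha$ and cost below $\beta'$.

- If $b=0$, use $\tau_0$. Its cost is $\beta$, and by Lemma 1(b) its evidence equals $A_\beta(\sqrt r,\sqrt r,0)\ge\alpha^*$.
- If $a^2+b^2<1$, use a maximizer in the definition of $A_\beta$.
- Otherwise, let $(a_1,b_1)=(a,b)/\sqrt{a^2+b^2}\in(0,1)^2$. For large $k$, the tuple $(k,0,(1+\frac1k)a_1,(1+\frac1k)b_1)$ is a template with evidence at least two and cost at most $1/k$.

The cost is continuous, so by compactness finitely many templates suffice, with a uniform margin. This yields $\mathcal T$ and $\delta$.

For the last claim, let $(a',b')$ be a point in (7) for $(r',\kappa')$. Apply the first claim at $(\max\{a',\sqrt r\},b')$, and use that the cost is nonincreasing in its three arguments. ∎

### C.2. The standard bounds

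**Proof of Lemma 3.** Signs can be absorbed into $\zeta_e$. The centered products are uniformly sub-exponential. So for each fixed vector $\phi$, their joint cumulant generating function at $\lambda\phi$ is $\lambda^2(\|\phi\|^2/2+o(1))$. Hence

$$(n\lambda^2)^{-1}\ln\mathbb E\exp(n\lambda^2\phi^\top D)\to\|\phi\|^2/2 .$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this limit implies a large deviation principle for $D$ with speed $n\lambda^2=2\ln d$ and rate function $\|z\|^2/2$. Pass to a subsequence along which the $z_e$ converge, and sandwich the event between two fixed orthants. ∎

**Proof of Lemma 4.** The Kullback–Leibler divergence dominates $H^2$. So $\mathbb Ef_i(U_i)$ is at most the mutual information between $U_i$ and $\Pi$. By independence, these informations sum to at most the entropy of $\Pi$. ∎

### C.3. The change of measure

**Proof of Lemma 5.** By (11), $\mu<1$ and $\beta_2<1$. Let $\Lambda=\sqrt{2\ln d}$ and $J=\bigcup_{l\ge1}J_l$. Let $e_1=Y/\|Y\|$, let $U^\perp$ be the part of $U$ orthogonal to $Y$, and let $e_2=-U^\perp/\|U^\perp\|$. Define

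$$t=\langle U,e_1\rangle/\Lambda,\qquad u_j=\langle X_j,e_1\rangle/\Lambda,\qquad v_j=\langle X_j,e_2\rangle/\Lambda .$$

Given $Y$, the hub has mean $\Lambda\tilde\mu e_1$. Given $(Y,U)$, each leaf has mean $\nu=\Lambda(\tilde ae_1+\tilde be_2)$. Here

$$\tilde\mu=\mu\|Y\|/\sqrt n,\qquad\tilde a=a\|Y\|/\sqrt n-b\lambda t,\qquad\tilde b=b\|U^\perp\|/\sqrt n .$$

Put $c_0=(t-\tilde\mu)^2$ and $c_j=(u_j-\tilde a)^2+(v_j-\tilde b)^2$. Let $P_0$ be the law under which all entries of $(Z,U)$ are independent standard Gaussians. Given $\mathbf j$, the density of $(Z,U)$ with respect to $P_0$ is

$$\ell_0\prod_{l\ge1}\ell_{j_l},\qquad\ell_0=d^{\,t^2-c_0},\quad\ell_j=d^{\,u_j^2+v_j^2-c_j}.$$

*A good event.* Let $\varrho=\sqrt{a^2+b^2}$, $\delta=(1-\varrho)^2/4$ and $k_0=\lceil2/\delta\rceil$. Call $j\in J$ an *outlier* if $\langle X_j,\nu\rangle>(1+\delta)\Lambda\|\nu\|$. Let $\mathcal G$ be the intersection of the following events.

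1. $|t|\le3$, and both $\|Y\|/\sqrt n$ and $\|U^\perp\|/\sqrt n$ are within $\sqrt\lambda$ of one.
2. There are at most $k_0$ outliers.
3. For each $l\ge1$, the sum of $\ell_j/N$ over the non-outliers in $J_l$ is at most $1+1/K$.
4. $c_0+\sum_{j\in O}c_j\le\beta_1$ for every set $O$ of at most $k_0$ true leaves.

Event 1 fails with probability at most $d^{-2}$, by Gaussian and chi-squared tail bounds. On this event, $(\tilde\mu,\tilde a,\tilde b)=(\mu,a,b)+o(1)$.

Condition on $\mathbf j$ and on $(Y,U)$ in event 1. The columns in $J$ are then independent. The expected number of outliers is at most $d^{1-(1+\delta)^2}+Kd^{-(1-\varrho)^2}\le d^{-\delta}$. So event 2 fails with probability at most $d^{-\delta k_0}\le d^{-2}$.

A non-outlier satisfies $\log_d\ell_j\le2\varrho(1+\delta)-\varrho^2+o(1)\le1-2\delta+o(1)$. Since $N=d^{1-o(1)}$, every term in event 3 is at most $d^{-\delta}$. The terms other than the true leaf have total mean at most one. By Bernstein's inequality, event 3 fails with probability at most $K\exp(-\Omega(d^\delta/K^2))$.

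Finally, $\Lambda^2(c_0+\sum_{j\in O}c_j)$ is chi-squared with $2|O|+1$ degrees of freedom, and there are $d^{o(1)}$ sets $O$. Altogether,

$$\Pr(\mathcal G^c)\le d^{-\beta_1+o(1)}.\tag{13}$$

*The density on the good event.* The measure $\Pr((Z,U)\in\cdot\,,\ \mathcal G)$ has $P_0$-density

$$\ell_0\sum_{\mathbf j}I(\mathcal G)\prod_{l\ge1}(\ell_{j_l}/N).$$

Events 1–3 depend only on $(Z,U)$. Group the tuples $\mathbf j$ by the set $O$ of outliers they contain. By event 2 there are at most $2^{k_0}$ groups. By event 3, summing over the remaining coordinates contributes a factor of at most $(1+1/K)^K\le3$. By event 4, a group contributes only if $c=c_0+\sum_{j\in O}c_j\le\beta_1$. Its contribution is then at most

$$d^{\,t^2+\sum_{j\in O}(u_j^2+v_j^2-1)-c+o(1)}.\tag{14}$$

Define a weight that depends only on $Z$:

$$W=\sum_{O\subseteq J,\ |O|\le k_0}\ \prod_{j\in O}d^{\,u_j^2-1}I(|u_j|\le3).$$

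Under $P_0$ the $u_j$ are independent with density $\sqrt{\ln d/\pi}\;d^{-u^2}$, so $\mathbb E_0W=d^{o(1)}$. In a contributing group, $|u_j|\le3$ for all $j\in O$. The term of $W$ indexed by $\{j\in O:|u_j|>1\}$ shows that $W\ge\prod_{j\in O}d^{(u_j^2-1)_+}$. So dividing (14) by $W$ replaces each $u_j^2$ by at most $\min\{u_j^2,1\}$.

Replacing $(\tilde\mu,\tilde a,\tilde b)$ by $(\mu,a,b)$ changes $c$ by $o(1)$, and keeps it below $\beta_2$. By Lemma 1(c), the density is therefore at most $W\,d^{A_{\beta_2}-\beta_2+o(1)}$.

Under $P_0$, $U$ is independent of $Z$, so $\mathbb E_0[Wf]\le\varepsilon\,\mathbb E_0W$. Combining this with (13) proves the lemma. ∎

### C.4. The voting scheme

**Proof of Lemma 6.** We use the following standard bound (Wainwright, 2019, Theorem 6.1 and Example 6.3). Take $n_0$ samples of a centered $p$-dimensional Gaussian vector whose covariance has bounded norm. If $p+z\le n_0$, the sample covariance has operator norm error at most $C\sqrt{(p+z)/n_0}$, with probability at least $1-2e^{-z}$.

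Apply this to the coordinates in $V$ of $x$ and of $\Sigma^{-1}x$, with $z=6|V|\ln d$, and take a union bound over $V$. For large $C_1$, the matrix $\Sigma$ itself then satisfies (8), except with probability $d^{-4}$. So step 1 succeeds, and (a) follows by the triangle inequality. The feasible set is compact, so $\tilde\Sigma$ can be chosen measurably.

Condition on such an $\mathbf X$, and let $\mathbf w$ be the pilot noise vector. Except with probability $d^{-4}$, all entries of $\mathbf X^\top\mathbf w/n_0$ are at most $C\lambda$ in magnitude. For the $2K$-sparse vector $u=\theta^*-\tilde\theta$, optimality of $\tilde\theta$ gives

$$\tfrac12\|u\|^2\le u^\top\hat\Sigma u\le C\lambda\sqrt K\,\|u\|.$$

So $\|u\|\le C\lambda\sqrt K$. Write

$$\hat\theta-\theta^*=R+R',\qquad R=(\tilde\Omega\hat\Sigma-\mathbf I)u,\quad R'=\tilde\Omega\mathbf X^\top\mathbf w/n_0 .$$

For $|V|\le2K$, (8) gives $\|R_V\|\le CK\lambda^2\le C\lambda$. It also shows that $R'_V$ is Gaussian with covariance at most $2\mathbf I/n_0$. Let $\mathcal V$ be a family of sets of size at most $k\le2K$, determined by $\mathbf X$ and $\mathcal S$. By Gaussian concentration, except with probability $d^{-4}$,

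$$\max_{V\in\mathcal V}\|(\hat\theta-\theta^*)_V\|\le C\lambda+C\sqrt{(k+\ln|\mathcal V|)/n}.\tag{15}$$

The rows of $\tilde\Sigma$ have norm at most $C_{\max}$, so $G$ has maximal degree at most $C_{\max}^2n^2$. For fixed $g$ there are therefore $d^{1+o(1)}$ connected sets of size at most $g$. For this family, (15) is at most $C_2\lambda$ for large $d$, with $C_2$ independent of $g$. Fix an integer $g$ with $\sqrt{gr}>2C_2$.

Every set selected in step 4 now meets $\mathcal S$. So $T_L$ lies in the set $\mathcal N$ of indices within $G$-distance $(L+1)g$ of $\mathcal S$, and $|\mathcal N|\le s_0$. Conversely, every connected $V$ with $|V|\le g$ and $\|\theta_V^*\|>2C_2\lambda$ is selected. In a component of $\mathcal S$ with at least $g$ vertices, each vertex lies in a connected subset of size $g$, and that subset has norm at least $\sqrt{gr}\,\lambda$. This proves (b).

For (c), apply (15) to the subsets of $\mathcal N$ of size at most $2K$. Since $\ln s_0=o(\ln d)$ and $K\to\infty$, the bound is $o(\lambda\sqrt K)$. Let $V$ be the union of the supports of $\bar\theta$ and $\theta^*_{T_l}$. The vector $\bar\theta$ is a best $K$-sparse approximation of $\hat\theta_V$, so $\|\Delta\|\le2\|(\hat\theta-\theta^*)_V\|$. ∎

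We record three consequences of the pilot event. First, let $u,v$ have disjoint supports of total size at most $4K$, with no edge of $G$ between them. By (a) and the definition of $G$,

$$|u^\top\Sigma v|\le(4C_1\lambda\sqrt K+4K/n)\|u\|\|v\|\le C\lambda\sqrt K\,\|u\|\|v\|.\tag{16}$$

Second, $y'=w+x^\top(\theta^*_{\mathcal S\setminus T_l}+\Delta)$. For an atom $v$, (16) and (c) give $v^\top\Sigma\Delta=o(K\lambda^2)=o(\lambda)$. Hence

$$\mathbb E\hat\xi(v)=v^\top\Sigma\,\theta^*_{\mathcal S\setminus T_l}/\lambda+o(1).\tag{17}$$

Third, $\|\theta^*_{\mathcal S\setminus T_l}+\Delta\|=O(\lambda\sqrt K)=o(1)$ by (b) and (c), and $|\Sigma_{ij}|\le7C_1\lambda$ for non-edges of $G'$. So for every star of bounded size,

$$\operatorname{Cov}(y',v_0^\top x,\dots,v_k^\top x)=\mathbf I+o(1).\tag{18}$$

**Proof of Lemma 7.** By the pigeonhole principle, some $l<L$ has $|\mathcal S\cap(T_{l+1}\setminus T_l)|\le K/L$. Fix this $l$. Call a $G$-component of $\mathcal S$ *far* if its $G$-distance from $T_l$ is at least two. By Lemma 6(b), all other components lie in $T_{l+1}$. In particular, $i$ lies in a far component.

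The part of $\theta^*_{\mathcal S\setminus T_l}$ outside the far components has norm at most $2C_2\lambda\sqrt{K/L}=o(\lambda\sqrt K)$. By (16), it contributes $o(1)$ to (17) when the base of $v$ lies in a far component.

Split each far component into its $G'$-components, which we call *cells*. Number them so that $i$ lies in cell $0$. Write the restriction of $\theta^*$ to cell $c$ as $\lambda a_cv_c$, with $a_c>0$ and $v_c^\top\tilde\Sigma v_c=1$. Then $\|v_c\|\le1$ and $\sqrt r\le a_c\le C_3$. Each $v_c$ is within $1/n$ of an atom based on that cell. Replacing it by this atom changes the mean of each statistic by $O(1/(n\lambda))=o(1)$, so we ignore the difference. Any tuple of distinct cells gives a star.

Let $\Gamma_{cc'}=v_c^\top\Sigma v_{c'}-I(c=c')$. Its entries are at most $C_3\lambda$ in magnitude. Decompose $\Gamma=\Gamma'+\Gamma''$, where

$$\Gamma'_{cc'}=v_c^\top(\Sigma-\tilde\Sigma)v_{c'},\qquad\Gamma''_{cc'}=I(c\ne c')\,v_c^\top\tilde\Sigma v_{c'} .$$

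The $v_c$ have disjoint supports, so Lemma 6(a) gives $\|\Gamma'\|\le2C_1\lambda\sqrt K$. A row of $\Gamma''$ has fewer than $g$ entries of size $O(\lambda)$, from cells in the same far component. Its other entries are $O(1/n)$. Its absolute sum is therefore $O(\lambda)$, and so $\|\Gamma\|=O(\lambda\sqrt K)$. With $\mathbf a=(a_c)$, (17) gives

$$\mathbb E\hat\xi(v_c)=a_c+(\Gamma\mathbf a)_c+o(1),\qquad\|\Gamma\mathbf a\|=O(\lambda K)=O(1).\tag{19}$$

For $c\ne0$, let $b_c=|\Gamma_{0c}|/\lambda=|\mathbb E\hat\xi(v_0,v_c)|$. Let $k_{\max}$ be the largest $k$ among the templates in $\mathcal T$. We discard some of the cells $c\neq0$ in two steps.

- Discard the cells with $|(\Gamma\mathbf a)_c|>K^{-1/4}$. By (19) there are $O(\sqrt K)$ of them.
- Partition $[0,C_3]^2$ into $O(\sqrt K)$ squares of side at most $K^{-1/4}$, and assign each remaining cell to the square containing $(a_c,b_c)$. Discard the cells in squares that hold fewer than $k_{\max}$ cells.

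The discarded cells contribute $O(\lambda\sqrt K)=o(1)$ to $(\Gamma\mathbf a)_0$. If no cell remains, then $\mathbb E\hat\xi(v_0)\ge\sqrt r-o(1)$, and the template $\tau_0$ has the required property.

Otherwise, let $(a,b)$ be the pair $(a_c,b_c)$ with the largest product among the remaining cells. By (19),

$$|\mathbb E\hat\xi(v_0)|\ge(\sqrt r-K\lambda ab)_+-o(1)=(\sqrt r-\kappa ab)_+-o(1).$$

The square containing $(a,b)$ supplies at least $k_{\max}$ cells with $\mathbb E\hat\xi(v_c)=a+o(1)$ and $b_c=b+o(1)$. Take the template that Lemma 2 assigns to $(a,b)$, and use $k$ of these cells as $v_1,\dots,v_k$. For large $d$ the margin $\delta$ absorbs all error terms, so $\sum_ez_e^2\le\beta'$. ∎

If $\Sigma$ is known, we may take $\tilde\Sigma=\Sigma$. Then $\Gamma=\Gamma''$ and $(\Gamma\mathbf a)_0=O(\lambda)$, so $\mathcal T=\{\tau_0\}$ suffices for every finite $\kappa$. The rest of the proof of Theorem 2 is unchanged, which justifies Remark 5.1.

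**Proof of Lemma 8.** Let $G^*$ be the nonrandom graph that joins $j\neq j'$ when $|\Sigma_{jj'}|\ge1/n$. It has maximal degree at most $C_{\max}^2n^2$, and it contains $G'$ by Lemma 6(a). Let $\mathcal F$ be the set of indices within $G^*$-distance $2g$ of $\mathcal S$. Each index lies in the bases of $n^{O(1)}$ atoms, so there are at most $d^{1+o(1)}$ atoms in all.

Fix $j\notin\mathcal F$, a template $\tau=(k,t,p,q)\in\mathcal T$, and an atom $v_0$ whose base contains $j$. Call an atom *active* if its base is within $G^*$-distance one of $\mathcal S$. Call it *linked* if its base is within $G^*$-distance one of the base of $v_0$. There are $n^{O(1)}$ atoms of each kind.

Bases are connected in $G^*$ and have size at most $g$. By the choice of $\mathcal F$, the atom $v_0$ is not active, and no atom is both active and linked. By (17), $\mathbb E\hat\xi(v)=O(K/n)+o(1)=o(1)$ if $v$ is not active. Also, $\mathbb E\hat\xi(v_0,v)=O(1/(n\lambda))=o(1)$ if $v$ is not linked.

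For a star $(v_0,\dots,v_k)$, drop from (9) the condition on $\hat\xi(v_c)$ when $v_c$ is active, and the condition on $\hat\xi(v_0,v_c)$ when $v_c$ is linked. All retained statistics have mean $o(1)$. For centered jointly Gaussian variables,

$$\operatorname{Cov}(\zeta_1\zeta_2,\zeta_3\zeta_4)=\mathbb E\zeta_1\zeta_3\,\mathbb E\zeta_2\zeta_4+\mathbb E\zeta_1\zeta_4\,\mathbb E\zeta_2\zeta_3 .\tag{20}$$

By (18) and (20), Lemma 3 applies to the retained statistics. Summing over $v_1,\dots,v_k$, the probability that some star starting with $v_0$ matches $\tau$ is at most

$$d^{-t^2+o(1)}\big(d^{-q^2}+d^{-p^2}+d^{1-p^2-q^2}\big)^k\le d^{-\operatorname{ev}(\tau)+o(1)}\le d^{-\alpha+o(1)}.$$

The three terms come from the active, the linked and the other atoms. The first inequality uses $p,q\le1$. Summing over $v_0$ and $\tau$ proves the first claim.

Lemma 3 also gives $\Pr(\mathcal E_i)=d^{-\sum_ez_e^2+o(1)}\ge d^{-\beta'-o(1)}$.

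For the conditional bound, note that each retained statistic has a factor $v^\top x$ with $v$ not active. This factor has covariance $o(1)$ with $y'$ and with every atom based in $\mathcal S$. By (20), the retained products are asymptotically uncorrelated with the products that define $\mathcal E_i$. So Lemma 3 applies to the two families together. Each joint probability in the union bound gains the factor $d^{-\sum_ez_e^2+o(1)}$, and dividing by $\Pr(\mathcal E_i)$ completes the proof. ∎
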